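# The Cost of Hindsight When Market Factors Are Revealed One at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $d+1$ assets and $n$ days, an investor can guarantee a fraction of order $n^{-d/2}$ of the wealth of the best constant rebalanced portfolio, and no more. We ask whether this result of Ordentlich and Cover survives when assets are replaced by factors. Suppose each day's price relatives are a linear combination of the all-ones vector and at most $d$ factor vectors, each announced before it is used. If all factors are announced at the outset, the exponent is still $d/2$. We show that if they may be announced during play, then for fixed $d$, in the worst case over the number of assets, the exponent is $d-\log^* d+O(1)$, where $\log^*$ is the iterated logarithm. We construct both a market that forces this loss and a strategy that limits the loss to it. For $d=1,2,3,4$ the exponent is exactly $1/2$, $1$, $7/4$, $5/2$. The market is a binary tree that may be shown to the investor in advance, so the lower bound also applies to the cost of hedging the hindsight allocation option.

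Key words: Portfolio selection, factor model, minimax regret, derivative security.

## 1 Introduction

A large market may have few moving parts. If thousands of assets all respond to a handful of factors, one expects the difficulty of investing well to depend on the handful. In this paper we determine how it does.

Let $S_n^*$ be the wealth of the best constant rebalanced portfolio in hindsight, and $\hat S_n$ that of a non-anticipating investor. Ordentlich and Cover (1998) computed the max-min value of $\hat S_n/S_n^*$ and showed that it has order $n^{-(m-1)/2}$ for $m$ assets. Their bound is exact when nature is unrestricted, so it can be improved only by restricting nature. Their own examples restrict volatility, which changes the constant but not the exponent. We restrict the rank of the returns instead.

The natural guess is that $m-1$ can be replaced by the number $d$ of factors, whatever the number of assets. This is correct, up to logarithmic factors, when the factors are known from the start. But new factors appear over time, and which ones appear depends on what has happened so far. We therefore let nature introduce factors during the contest. The investor is told each factor before it affects any price.

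Despite this warning, the guess is wrong. Our main result is that the max-min ratio $V_{n,d}$, in the worst case over the number of assets, satisfies

$$\frac{\log(1/V_{n,d})}{\log n}=d-\log^* d+O(1) \tag{1}$$

for all large $n$, with an absolute constant in the $O(1)$. For large $d$ the exponent nearly doubles. It exceeds $d/2$ already at $d=3$, where it equals $7/4$.

The reason is that one new factor can make all the old factors more dangerous. It allows bets on rare events, and such bets separate portfolios that ordinary bets cannot. Each use of this device costs nature part of the exponent, and the best schedule of uses has $\log^* d+O(1)$ stages. Large price movements are essential: if the ratio of best to worst daily return is bounded, the exponent is at most $d/2$.

Universal portfolios originate with Cover (1991), and the exponent $(m-1)/2$ was first attained by Cover and Ordentlich (1996). Blum and Kalai (1999) analyzed the uniform mixture by shrinking the simplex toward the best portfolio. Hazan, Agarwal, and Kale (2007) used this method to obtain the exponent $d$ on any convex subset of $\mathbb R^d$ known in advance.

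The closest model is the low rank experts problem of Hazan, Koren, Livni, and Mansour (2016), which has bounded linear losses. They proved regret bounds $O(d\sqrt n)$ and $\Omega(\sqrt{dn})$ for an unknown subspace. Koren and Livni (2017) and Foster, Rakhlin, and Sridharan (2017) closed this gap up to logarithmic terms. Adversaries that split a surviving group of experts appear in Gofer, Cesa-Bianchi, Gentile, and Mansour (2013).

For logarithmic loss, Wu, Heidari, Grama, and Szpankowski (2022) showed that a general Lipschitz family with $d$ parameters can have regret close to $d\log n$, even with all contexts known in advance. For the affine families considered here that is impossible (Theorem 2(b)), and the excess comes from adaptivity alone. Liu, Attias, and Roy (2024) expressed the regret under adaptive contexts as a maximum, over trees, of the sums of Shtarkov (1987). Our lower bound exhibits a tree with a large sum. For the present problem we know of no earlier lower bound on the exponent beyond $d/2$.

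Section 2 defines the contest. Section 3 proves (1) and treats some variants. Section 4 draws the consequence for the hindsight allocation option.

## 2 Notation and definitions

A market of $m$ assets is described by non-zero price-relative vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R_+^m$. Portfolios lie in the simplex $\mathcal B\subset\mathbb R^m_+$. An investor who holds $\hat{\mathbf b}_i$ on day $i$ is compared with the best constant rebalanced portfolio through

$$\hat S_n=\prod_{i=1}^n\hat{\mathbf b}_i^t\mathbf x_i,\qquad S_n^*=\max_{\mathbf b\in\mathcal B}\prod_{i=1}^n\mathbf b^t\mathbf x_i .$$

The all-ones vector is $\mathbf 1$.

**Definition 1** *In the $d$-factor contest, each day has three steps.*

1. *Nature may announce vectors in $\mathbb R^m$, called factors. At most $d$ are announced over the whole contest.*
2. *The investor, who knows $n$, the past price relatives and the announcements, chooses $\hat{\mathbf b}_i$.*
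3. *Nature chooses a non-zero $\mathbf x_i\in\mathbb R^m_+$ in the span of $\mathbf 1$ and the factors announced so far.*

Define

$$V_{n,d}=\inf_m\ \sup_{\text{strategies}}\ \inf_{\text{plays of nature}}\ \frac{\hat S_n}{S_n^*}.$$

For $m=d+1$ the factors impose no restriction, and the contest is that of Ordentlich and Cover (1998).

Let $T_0=1$ and $T_{r+1}=2^{T_r}$. Then $\log^*d$ is the least $r$ with $T_r\ge d$. Other logarithms are natural, and $z_+=\max(z,0)$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

## 3 Worst-case analysis

**Theorem 1 (Max-min ratio with $d$ factors)** *For all $d\ge1$ and $n\ge3$,*

$$c\,(\log n)^{-d^2}\,n^{-(d-\log^*d+5)}\ \le\ V_{n,d}\ \le\ C\,n^{-(d-\log^*d-4)} .$$

*For $d=1,2,3,4$, both exponents in parentheses may be replaced by $1/2$, $1$, $7/4$, $5/2$ respectively.*

**Remark:** The upper bound uses at most $n^d$ assets and strictly positive price relatives. It holds even if $S_n^*$ is replaced by the wealth of the best single asset.

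**Remark:** The number of assets has to grow with $n$. By Carathéodory's theorem some best portfolio uses at most $d+1$ assets. Dividing wealth among all such sets of assets gives the exponent $d/2$ for fixed $m$.

**Remark:** Some warning of new factors is necessary. Otherwise nature could bankrupt all assets but one on the first day and hold the ratio to $1/m$. Theorem 2(a) replaces the announcements by a condition on the market sequence alone.

An informal example shows the mechanism. Think of each asset as a hypothesis about the probabilities of some bets, and of its loadings on the factors as its coordinates. Ordinary bets resolve each coordinate to within $w=n^{-1/2}$.

Nature now announces a factor that is of order $w$ on the hypotheses still in contention and large on all others. Adding or subtracting an old, recentered coordinate leaves it non-negative, so nature can offer bets that succeed with probability about $w$. These resolve every coordinate to within $\sqrt{w/n}=n^{-3/4}$. The price is that the new coordinate ranges only over an interval of length $w$. The count of distinguishable hypotheses is about $w\,n^{3d/4}=n^{(3d-2)/4}$.

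Section 3.1 iterates this idea, Section 3.2 constructs the investor's reply, and Section 3.3 compares the two.

### 3.1 Nature's strategy

For $u=(u_1,\dots,u_d)\in[0,1]^d$ define

$$a_{j,j}=u_j,\qquad a_{j,k}=\min\Big\{a_{j,k-1}+u_k,\ \frac{1+a_{j,k-1}}2\Big\}\quad(j<k\le d), \tag{2}$$

and put

$$\beta(u)=\sum_{j=1}^d\Big(\frac{1+a_{j,d}}2-u_j\Big).$$

The numbers $a_{j,k}$ lie in $[0,1]$ and are non-decreasing in $k$. They also satisfy

$$a_{j,k}\le a_{j,l-1}+a_{l,k}\qquad(j<l\le k). \tag{3}$$

For $k=l$ this is immediate from (2). It persists as $k$ grows because the map $a\mapsto\min\{a+u_k,(1+a)/2\}$ is increasing and 1-Lipschitz.

**Lemma 1** *For every $u\in[0,1]^d$, we have $V_{n,d}\le Cn^{-\beta(u)}$.*

**Proof:** Let $A=2^{d+2}$, $\kappa=144A^2d^2$ and $N=\lfloor n/(d(d+1)\kappa)\rfloor$. Since $V_{n,d}\le1$, we may assume $N\ge1$. For $j\le k$ put

$$\gamma_{j,k}=N^{-a_{j,k}},\qquad \rho_{j,k}=\sqrt{\gamma_{j,k}/N},\qquad \rho_{j,j-1}=N^{-u_j}.$$

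From (2) and (3),

$$\rho_{j,k}\le\rho_{j,k-1}\le\gamma_{j,k},\qquad \gamma_{j,l-1}\,\gamma_{l,k}\le\gamma_{j,k}\quad(j<l\le k). \tag{4}$$

*The assets.* An asset is an array of digits $\xi=(\xi_{j,k})_{1\le j\le k\le d}$, where

$$\xi_{j,k}\in\Big\{0,1,\dots,\Big\lfloor\frac{\rho_{j,k-1}/\rho_{j,k}-1}{3}\Big\rfloor\Big\}.$$

The number of values of this digit lies between $\rho_{j,k-1}/(4\rho_{j,k})$ and $\rho_{j,k-1}/\rho_{j,k}$. Hence the number of assets satisfies

$$cN^{\beta(u)}\le m\le N^{\beta(u)}.$$

Let $\theta_j(\xi)=\sum_{k=j}^d\xi_{j,k}\rho_{j,k}$. Since $\xi_{j,k}\rho_{j,k}\le(\rho_{j,k-1}-\rho_{j,k})/3$, the tails telescope:

$$0\le\sum_{k=s}^d\xi_{j,k}\rho_{j,k}\le\rho_{j,s-1}/3\qquad(s\ge j). \tag{5}$$

*The factors.* There are $d$ phases. At the end of phase $k$, nature computes digits $\hat\xi_{j,k}$, $j\le k$, by a rule given below. An asset is *alive in phase $k$* if its digits agree with all those computed in earlier phases.

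Phase $k$ opens with the announcement of the factor

$$f_k(\xi)=\begin{cases}\theta_k(\xi)&\text{if }\xi\text{ is alive in phase }k,\\ 2&\text{otherwise.}\end{cases}$$

During phase $k$, for $l\le k$, write

$$\mathbf D_l=\mathbf f_l-\Big(\sum_{s=l}^{k-1}\hat\xi_{l,s}\rho_{l,s}\Big)\mathbf 1 .$$

Fix an asset, and let $s\le k$ be the last phase so far in which it was alive. By (4) and (5), its entries satisfy

$$|D_l|\le\gamma_{l,s}\quad(l\le s),\qquad 1\le D_l\le2\quad(s<l\le k). \tag{6}$$

*The bets.* For $j\le k$ define

$$\mathbf H_j=\sum_{l=j+1}^k2^{l-j}\gamma_{j,l-1}\mathbf D_l+2^{k+1-j}\gamma_{j,k}\mathbf 1 .$$

We claim that $\mathbf H_j$ and $\mathbf H_j+\mathbf D_j$ have positive entries. For an asset with $s<j$, every term is positive by (6). For an asset with $s\ge j$, (4) and (6) give

$$|D_j|+\sum_{l=j+1}^s2^{l-j}\gamma_{j,l-1}|D_l|\le\gamma_{j,s}\sum_{l=j}^s2^{l-j}<2^{s+1-j}\gamma_{j,s}. \tag{7}$$

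The next term of $H_j$ is the one with $l=s+1$, or the constant term if $s=k$. It is at least $2^{s+1-j}\gamma_{j,s}$, and any later terms are positive. This proves the claim.

Since $|D_l|\le2$, all entries of both vectors are less than $A$. On alive assets they are at most $A\gamma_{j,k}$, by (7) with $s=k$.

For each $j\le k$, and each of the two vectors

$$\mathbf g=\mathbf H_j/A\qquad\text{and}\qquad\mathbf g=(\mathbf H_j+\mathbf D_j)/A,$$

phase $k$ contains $\kappa N$ days on which the price relative is either $\mathbf g$ or $\mathbf 1-\mathbf g$. Both choices are legal. Let $\hat D_j$ be $A$ times the frequency of the choice $\mathbf g$ in the second run of days, minus $A$ times its frequency in the first. Nature takes $\hat\xi_{j,k}$ to be the admissible digit nearest to $\hat D_j/\rho_{j,k}$, breaking ties by a fixed rule.

The phases use $d(d+1)\kappa N\le n$ days. On the remaining days $\mathbf x_i=\mathbf 1$.

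*The count.* A play is a string $\omega$ of binary choices. The two options on each such day sum to $\mathbf 1$, so every strategy satisfies

$$\sum_\omega\hat S_n(\omega)=1. \tag{8}$$

This is the identity on which the converse of Ordentlich and Cover (1998) rests. In particular, the wealth $Q_\xi(\omega)$ from holding asset $\xi$ is a probability distribution on plays. Under it, the option $\mathbf g$ has conditional probability $g(\xi)$.

Condition on a history that leaves $\xi$ alive in phase $k$. Under $Q_\xi$, the estimate $\hat D_j$ has mean $D_j(\xi)$ and variance at most

$$\frac{2A^2\gamma_{j,k}}{\kappa N}=\frac{2A^2\rho_{j,k}^2}{\kappa}.$$

By (5), $D_j(\xi)/\rho_{j,k}$ lies in $[\xi_{j,k},\,\xi_{j,k}+1/3]$. So $\hat\xi_{j,k}=\xi_{j,k}$ whenever the estimation error is less than $\rho_{j,k}/6$. By Chebyshev's inequality this fails with probability at most $72A^2/\kappa=1/(2d^2)$.

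There are at most $d^2$ digits, so $Q_\xi(\hat\xi=\xi)\ge1/2$. Therefore

$$\sum_\omega S_n^*(\omega)\ge\sum_\omega Q_{\hat\xi(\omega)}(\omega)=\sum_\xi Q_\xi(\hat\xi=\xi)\ge\frac m2 . \tag{9}$$

By (8) and (9), some play has $\hat S_n/S_n^*\le2/m\le Cn^{-\beta(u)}$. □

### 3.2 The investor's strategy

The investor ignores any announcement that does not enlarge the span. Thus $\mathbf 1,\mathbf f_1,\dots,\mathbf f_k$ are linearly independent.

The *exposure* of a portfolio $\mathbf b$ is $(\mathbf b^t\mathbf f_1,\dots,\mathbf b^t\mathbf f_k)$. The exposures form a polytope $P_k\subset\mathbb R^k$ with non-empty interior, and $P_0$ is a point. Deleting the last coordinate, an operation we denote by $\pi$, maps $P_k$ onto $P_{k-1}$. If $k(i)$ factors are known on day $i$, then $\mathbf b^t\mathbf x_i$ is a non-negative affine function $\psi_i$ of the exposure in $P_{k(i)}$.

We may rescale $\mathbf f_k$, and add to it multiples of $\mathbf 1$ and of earlier factors. We use this freedom, when $\mathbf f_k$ is announced, to arrange that

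$$0\in P_k,\qquad e_1,\dots,e_k\in P_k-P_k,\qquad\text{the longest chord of }P_k\text{ parallel to }e_k\text{ has length }1. \tag{10}$$

Indeed, scaling gives the last condition. Each $e_j\in P_{k-1}-P_{k-1}$ lifts to a vector $e_j+\lambda_je_k\in P_k-P_k$, and subtracting $\sum_j\lambda_j\mathbf f_j$ from $\mathbf f_k$ gives the second condition. A translation gives the first.

If $w\in P_k-P_k$, then subtracting $\sum_{l<j}w_le_l$ and projecting to $\mathbb R^j$ shows that $|w_j|\le1+\sum_{l<j}|w_l|$. Hence $P_k\subset[-2^k,2^k]^k$.

Averaging $k$ unit chords, one in each coordinate direction, shows that $P_k$ contains a cube of side $1/k$. Call its center $o_k$. It follows that

$$\max_{P_k}\psi\le C\psi(o_k)\quad\text{for every affine }\psi\ge0\text{ on }P_k. \tag{11}$$

Let $\mathcal F_k$ be the set of affine functions with values in $[0,1]$ on $P_k$. For $p\in P_k$ define the *cell*

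$$\Gamma_k(p)=\Big\{h\in\mathbb R^k:\ (\nabla\phi\cdot h)^2\le\frac{\phi(p)+1/n}{n}\ \text{ for all }\phi\in\mathcal F_k\Big\}.$$

It is a symmetric convex body, consisting roughly of the displacements that $n$ bets cannot detect. Let $v_k(p)$ be its volume, with $v_0=1$. Finally let

$$\tau_k(p)=\max\{t\ge0:\ p\pm te_k\in P_k\}\le\tfrac12 .$$

For $j<k$, $\tau_j(p)$ means $\tau_j$ evaluated at the first $j$ coordinates of $p$.

**Lemma 2** *For $1\le k\le d$ and $p\in P_k$, the following hold.*

*(a) $\pi\Gamma_k(p)\subset\Gamma_{k-1}(\pi p)$.*

*(b) If $h\in\frac12\Gamma_k(p)$ and $p+h\in P_k$, then $\frac12\Gamma_k(p)\subset\Gamma_k(p+h)\subset2\Gamma_k(p)$.*

*(c) $\displaystyle\int_{P_k}v_k(y)^{-2}\,dy\le C(n\log n)^k$.*

*(d) There is a constant $c_0=c_0(d)>0$ such that*

$$v_k(p)\ge c_0\prod_{j=1}^k\sqrt{\frac{\max\{\tau_j(p)\cdots\tau_k(p),\,1/n\}}{n}}.$$

**Proof:** Part (a) holds because $\phi\circ\pi\in\mathcal F_k$ whenever $\phi\in\mathcal F_{k-1}$.

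For (b), let $t=\phi(p)+1/n$. Then $|\nabla\phi\cdot h|\le\frac12\sqrt{t/n}\le t/2$, so $\phi(p+h)+1/n$ lies in $[t/2,3t/2]$.

For (c) we use the universal barrier of Nesterov and Nemirovskii (1994, Theorems 2.1.1 and 2.5.1 and Proposition 2.3.2). It is a $C^3$ function $F$ on the interior of $P_k$, with positive definite Hessian, such that at every interior point $y$:

- $y+h\in P_k$ whenever $h^t\nabla^2F(y)h<1$;
- $\nabla F(y)\cdot(y'-y)\le C$ for all $y'\in P_k$, where $C$ depends only on the dimension.

The first property gives

$$(\nabla\phi\cdot h)^2\le\phi(y)^2\,h^t\nabla^2F(y)h\qquad(\phi\in\mathcal F_k). \tag{12}$$

For $y\in P_k$ write $y_s=(1-s)y+so_k$, and set

$$\Phi(y)=\sum_s sF(y_s),\qquad s\in\{2^{-1},2^{-2},\dots,2^{-\lceil\log_2n\rceil}\}.$$

The ball of radius $s/(2k)$ about $y_s$ lies in $P_k$. The second property therefore gives $|\nabla F(y_s)|\le C/s$, and so $|\nabla\Phi|\le C\log n$. Since $\nabla\Phi$ is injective, a change of variables yields

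$$\int_{P_k}\det\nabla^2\Phi\le C(\log n)^k. \tag{13}$$

Given $\phi\in\mathcal F_k$, put $t=\phi(y)+1/n$, and choose an $s$ from the sum with $t/4\le s\le t$. Then $\phi(y_s)\le2t$, and (12) gives

$$h^t\nabla^2\Phi(y)h\ \ge\ s(1-s)^2\,\frac{(\nabla\phi\cdot h)^2}{4t^2}\ \ge\ \frac{(\nabla\phi\cdot h)^2}{64\,t}.$$

Thus $\Gamma_k(y)$ contains the ellipsoid $\{h:64n\,h^t\nabla^2\Phi(y)h\le1\}$. Hence $v_k(y)^{-2}\le Cn^k\det\nabla^2\Phi(y)$, and (c) follows from (13).

For (d), abbreviate $\tau_j=\tau_j(p)$. We show by induction on $k$ that every affine $\psi\ge0$ on $P_k$ satisfies

$$\tau_j\cdots\tau_k\,|\partial_j\psi|\le3^{k-j}\psi(p)\qquad(j\le k). \tag{14}$$

For $j=k$ this follows from the definition of $\tau_k$. For $j<k$, put $\theta=3^{-(k-1-j)}\tau_j\cdots\tau_{k-1}\le1/2$. By the induction hypothesis, every affine function that is non-negative on $P_{k-1}$ is non-negative at $\pi p\pm\theta e_j$. These two points therefore belong to $P_{k-1}$.

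Lift them to points $w\pm(\theta e_j+\zeta e_k)$ of $P_k$. The vector $\zeta e_k$ is half the difference of the lifts minus $\theta e_j$, so it lies in $P_k-P_k$. Thus $|\zeta|\le1$ by (10). Also $w\in P_k$ and $\pi w=\pi p$, so $|w-p|\le1$. Since $\psi$ is non-negative at both lifts,

$$\theta|\partial_j\psi|\le\psi(w)+|\partial_k\psi|\le\psi(p)+2|\partial_k\psi|.$$

Multiplying by $\tau_k$ proves (14).

For $\phi\in\mathcal F_k$ we also have $|\partial_j\phi|\le1$, by (10). Hence $(\partial_j\phi)^2\le1$ and $\tau_j\cdots\tau_k(\partial_j\phi)^2\le3^k\phi(p)$. It follows that $\Gamma_k(p)$ contains the points

$$\pm\,3^{-k}\sqrt{\max\{\tau_j\cdots\tau_k,1/n\}/n}\ \,e_j\qquad(j\le k).$$

The volume of their convex hull gives (d). □

We can now specify the strategy. Define a Markov chain $Y_k\in P_k$, which takes one step at each announcement, with transition density

$$q_k(y\mid y')=\frac12\,\frac{v_k(y)^{-2}}{\int_{P_k}v_k^{-2}}+\frac12\,\frac{I\big(\pi y\in y'+\Gamma_{k-1}(y')\big)}{Z_k(y')\,\big(\tau_k(y)+1/n\big)} . \tag{15}$$

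Here $I$ is the indicator function and $Z_k(y')$ normalizes the second term. Integrating along chords parallel to $e_k$ shows that

$$Z_k(y')\le2\log(1+n/2)\,v_{k-1}(y'). \tag{16}$$

In words, wealth is divided into piles, and each announcement splits every pile in two. One half stays in its old cell and spreads along the new direction, favoring the boundary. The other half moves to the places where the new cells are smallest.

Formally, let $W_i=\prod_{l\le i}\psi_l(Y_{k(l)})$. On day $i$ the investor holds any portfolio with exposure $\mathrm E[Y_{k(i)}W_{i-1}]/\mathrm E[W_{i-1}]$. This uses only available information. Because $\psi_i$ is affine, the daily returns telescope to

$$\hat S_n=\mathrm E\prod_{i=1}^n\psi_i(Y_{k(i)}). \tag{17}$$

**Lemma 3** *Suppose nature announces exactly $d$ independent factors. Then there are numbers $u_k\ge0$ and $\Delta_k$, with $\Delta_0=0$ and*

$$\Delta_k\ge\frac12\sum_{j=1}^k(1-u_j-\dots-u_k)_+ , \tag{18}$$

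*such that $\hat S_n/S_n^*\ge c(\log n)^{-d^2}n^{-(d-L_d)}$, where*

$$L_k=\sum_{j=1}^k\max\{1-\Delta_j,\ \Delta_j-\Delta_{j-1}+u_j\}. \tag{19}$$

**Proof:** Regard all the $\psi_i$ as functions on $P_d$, and let $p^*$ be the exposure of the best portfolio. Rescale each day so that $\psi_i(p^*)=1$. Then $S_n^*=1$.

The first-order condition at $p^*$ says that $\sum_i\psi_i(y)\le n$ for all $y\in P_d$. By (11), the maxima $M_i=\max\psi_i$ therefore satisfy

$$\sum_iM_i\le Cn. \tag{20}$$

Let $p=(1-1/n)p^*+o_d/n$, and let $p_k$ be its projection to $P_k$. Write $v_k=v_k(p_k)$ and $\tau_k=\tau_k(p_k)$. We have $\psi_i(p)\ge1-1/n$. A ball of radius $c/n$ about $p$ lies in $P_d$, so $\tau_k\ge c/n$.

Let $\psi\ge0$ be affine on $P_k$ with maximum $M>0$. Applying (11) in $P_d$ gives $\psi(p_k)\ge cM/n$. For $h\in\epsilon\Gamma_k(p_k)$, the definition of the cell, applied to $\psi/M$, now gives

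$$(\nabla\psi\cdot h)^2\le C\epsilon^2\,\frac Mn\,\psi(p_k)\le\frac14\psi(p_k)^2, \tag{21}$$

provided $\epsilon\le1/4$ is a small enough constant depending on $d$. In particular, the set $G_k=p_k+\epsilon\Gamma_k(p_k)$ lies in $P_k$.

Let $Y_k'$ be independent and uniform on $G_k$. Then $\psi_i(Y'_{k(i)})=\psi_i(p)(1+\eta_i)$, where $\eta_i$ is symmetric. By (21), $|\eta_i|\le1/2$ and $\eta_i^2\le CM_i/n$. Using $\log(1+\eta)\ge\eta-\eta^2$, Jensen's inequality and (20), we obtain

$$\mathrm E\prod_i\psi_i(Y'_{k(i)})\ge\Big(1-\frac1n\Big)^n\exp\Big(-\frac Cn\sum_iM_i\Big)\ge c. \tag{22}$$

Next let $y\in G_k$ and $y'\in G_{k-1}$. By Lemma 2(a) and (b),

$$\pi y-y'\in2\epsilon\,\Gamma_{k-1}(p_{k-1})\subset\Gamma_{k-1}(y').$$

So the indicator in (15) equals one. By Lemma 2(b), $v_k(y)\le Cv_k$ and $v_{k-1}(y')\le Cv_{k-1}$. Since $2p_k-y\in P_k$, convexity gives $\tau_k(y)\le2\tau_k$, and hence $\tau_k(y)+1/n\le C\tau_k$. With Lemma 2(c) and (16), these estimates give

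$$q_k(y\mid y')\ge c(\log n)^{-d}\max\Big\{\frac1{n^kv_k^2},\ \frac1{v_{k-1}\tau_k}\Big\}.$$

Restrict the expectation in (17) to $G_1\times\dots\times G_d$. As $G_k$ has volume $\epsilon^kv_k$, (22) yields

$$\hat S_n\ge c(\log n)^{-d^2}\prod_{k=1}^d\max\Big\{\frac1{n^kv_k},\ \frac{v_k}{v_{k-1}\tau_k}\Big\}.$$

For $k\ge1$ define $u_k$ and $\Delta_k$ by $\tau_k=n^{-u_k}$ and $v_k=c_0n^{\Delta_k-k}$. The last product is then at least $cn^{-d+L_d}$, and (18) is Lemma 2(d). □

### 3.3 Asymptotics of the exponent

Two finite optimization problems remain. Towers of exponentials govern both.

**Lemma 4** *There is a $u\in[0,1]^d$ with $\beta(u)\ge d-\log^*d-4$.*

**Proof:** Write $z_{j,k}=1-a_{j,k}$. Then

$$d-\beta(u)=\sum_ju_j+\frac12\sum_jz_{j,d},\qquad z_{j,k}=\max\{z_{j,k-1}-u_k,\ z_{j,k-1}/2\}.$$

Let $s_1=6$ and $s_{r+1}=2^{s_r/2}$. Counting backward from $d$, divide $\{1,\dots,d\}$ into consecutive blocks of sizes $s_1,s_2,\dots,s_R$, truncating block $R$ if necessary. On block $R$ put $u_k=0$. On each block $r<R$, let $u_k$ run through $2^{-1},2^{-2},\dots,2^{-s_r}$ as $k$ increases.

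Take $j$ in block $r+1$. By induction on $l$, we have $z_{j,k}\le2^{-l}$ when $k$ is the $l$-th index of block $r$. Thus $z_{j,d}\le2^{-s_r}=s_{r+1}^{-2}$. The $u_k$ in each block sum to less than one, so

$$d-\beta(u)\le R-1+\frac12\Big(6+\sum_{r\ge2}\frac1{s_r}\Big)\le R+3 .$$

Finally, $s_r\ge4T_{r-1}$ for all $r$. This holds for $r=1,2$, and for $r\ge2$ it implies $s_{r+1}\ge T_r^2\ge4T_r$. Hence $R\le\log^*d+1$. □

**Lemma 5** *For any numbers $u_k$, $\Delta_k$ as in Lemma 3, $L_d\ge\log^*d-5$. Moreover $L_1\ge1/2$, and $L_d\ge(d+2)/4$ for $d=2,3,4$.*

**Proof:** Let $U_k=u_1+\dots+u_k$. The two branches of (19) give

$$L_k\ge\Delta_k+U_k,\qquad L_k\ge L_{k-1}+1-\Delta_k .$$

Adding them,

$$2L_k\ge L_{k-1}+1+U_k. \tag{23}$$

In particular $L_1\ge1/2$. For $k>b$, (23) implies $L_k-U_b\ge(L_{k-1}-U_b)/2$. Therefore

$$L_d\ge U_b+2^{-(d-b)}\Delta_b\qquad(0\le b\le d). \tag{24}$$

Let $J_0=0$ and $J_r=8^{J_{r-1}+1}$. Since $J_{r-1}\ge r-1$, we have

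$$J_r-J_{r-1}\ge J_r/2\ge r\,2^{r+1+J_{r-1}}.$$

Let $R$ be the largest index with $J_R\le d$. For $1\le r\le R$, let block $r$ consist of the indices $d-J_r<j\le d-J_{r-1}$. Call it *light* if its $u_j$ sum to less than $1-2^{-r}$.

If no block is light, then $L_d\ge U_d\ge R-1$. Otherwise let $r$ be the largest index of a light block, and put $b=d-J_{r-1}$. By (18),

$$\Delta_b\ge\tfrac12(J_r-J_{r-1})2^{-r}\ge r\,2^{d-b}.$$

Blocks $r+1,\dots,R$ precede $b$ and are not light. So (24) gives

$$L_d\ge\sum_{l=r+1}^R(1-2^{-l})+r\ge R-1$$

in this case too.

The inequality $6(8^x+1)\le2^{6x}$ for $x\ge1$ shows by induction that $6(J_r+1)\le T_{r+3}$. Hence $d<J_{R+1}\le T_{R+4}$, so $\log^*d\le R+4$. This proves the first assertion.

For $d\ge2$, drop the positive parts in (18). The bounds $L_k\ge\Delta_k+U_k$ for $k=d$ and $k=d-1$, together with (23), give

$$L_d\ge\frac d2+\sum_{j\le d}\Big(1-\frac j2\Big)u_j,\qquad 2L_d\ge\frac{d+1}2+u_d+\sum_{j<d}\Big(2-\frac j2\Big)u_j .$$

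Add $(d-2)/2$ times the second inequality to the first. The terms in $u_d$ cancel, leaving

$$(d-1)L_d\ge\frac{(d-1)(d+2)}4+\sum_{j<d}\Big(d-1-\frac{jd}4\Big)u_j .$$

For $d\le4$ all coefficients in the sum are non-negative. □

**Proof of Theorem 1:** The upper bound on $V_{n,d}$ follows from Lemmas 1 and 4. For $d=1$, take $u_1=0$, which gives $\beta=1/2$. For $d=2,3,4$, take $u=(0,\dots,0,1/2)$, which gives $\beta=(3d-2)/4$.

The lower bound follows from Lemmas 3 and 5 when nature uses exactly $d$ independent factors. The strategy (15) does not depend on $d$, and the claimed exponents are non-decreasing in $d$. So the bound also holds when nature uses fewer. □

### 3.4 Variants of the contest

We now remove the announcements, and identify two restrictions that restore the exponent $d/2$.

Call day $i$ *new* if $\mathbf x_i$ is outside the span of $\mathbf 1,\mathbf x_1,\dots,\mathbf x_{i-1}$. The *spread* of a day is $\max_jx_{ij}/\min_jx_{ij}$.

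**Theorem 2** *Let $n\ge d+3$.*

*(a) Suppose there are no announcements, and nature is restricted to sequences with at most $d$ new days, each of spread at most 2. The max-min ratio, in the worst case over $m$, lies between $2^{-d}V_{n,d}$ and $2^dV_{n-d,d}$. Thus the bounds of Theorem 1 apply to it.*

*(b) If all factors are announced before the first day, the investor can guarantee $\hat S_n/S_n^*\ge c(n\log n)^{-d/2}$ for every $m$.*

*(c) Suppose there are no announcements, at most $d$ days are new, and every day has spread at most $\Lambda$. Then the investor can guarantee $\hat S_n/S_n^*\ge c'n^{-d/2}$ for every $m$, where $c'>0$ depends only on $d$ and $\Lambda$.*

**Proof:** (a) On a day of spread at most 2, the returns of any two portfolios differ by a factor of at most 2. The investor can therefore treat each new day as a day with price relative $\mathbf 1$ followed by the announcement of $\mathbf x_i$. This loses at most $2^d$ in all.

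Conversely, nature can imitate the announcement of $\mathbf f$ by inserting a day with price relative $\mathbf 1+\delta\mathbf f$, for small $\delta>0$. Only inserted days can be new, and together they change the ratio by a factor of at most $2^d$.

(b) We may assume there are $d$ independent factors, since fewer give a better bound. Use a single point $Y_d$ with density proportional to $1/v_d(y)$. By Lemma 2(c) and the Cauchy–Schwarz inequality, the normalizing constant is at most $C(n\log n)^{d/2}$. By Lemma 2(b), the set $G_d$ in the proof of Lemma 3 has probability at least $c(n\log n)^{-d/2}$. Estimate (22), with every day evaluated at $Y'_d$, completes the argument.

(c) As in (a), we may pass to the contest with announcements at a cost of $\Lambda^d$. Rescale each day so that $1\le\psi_i\le\Lambda$. By (10), $|\nabla\log\psi_i|\le\Lambda\sqrt d$.

Cover $[-2^d,2^d]^d$ by $Cn^{d/2}$ cubes of side $n^{-1/2}$, and give each cube an equal pile of wealth. While $k$ factors are known, a pile runs projected gradient ascent on the intersection of $P_k$ with the projection of its cube. If the intersection is empty, the pile is invested arbitrarily.

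Over at most $n$ steps, this method has regret at most $\sqrt n$ times the diameter times the gradient bound (Zinkevich (2003)), which here is at most $d\Lambda$. A pile whose projected cube contains the best exposure therefore loses at most $d^2\Lambda$ in log wealth. □

## 4 The hindsight allocation option

The hindsight allocation option pays $S_n^*$ at time $n$. Ordentlich and Cover (1998) priced it at order $\sqrt n$ in the binomial lattice with one stock and one bond.

Consider a general binary tree, fully known at time zero, with at most two possible price-relative vectors at each node. Call it a *$d$-factor tree* if, along every path, the vectors on offer and $\mathbf 1$ span a space of dimension at most $d+1$. Let $H_n$ be the least initial wealth from which some strategy is sure to finish with at least $S_n^*$.

**Corollary 1** *For $n\ge3$, every $d$-factor tree has*

$$H_n\le C(\log n)^{d^2}n^{d-\log^*d+5}.$$

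*There is a $d$-factor tree with a riskless asset for which*

$$H_n\ge c\,n^{d-\log^*d-4},$$

*even if the hedger may sell short.*

**Proof:** For the first claim, treat the vectors on offer at each node as announcements, and apply Theorem 1.

For the second, use the tree of Lemma 1 with the $u$ of Lemma 4. Identity (8) uses only linearity, so it holds for a hedger who knows the tree and may sell short. Together with (9) it gives $H_n\ge m/2$. All price relatives in this tree are positive. Dividing each vector by its first entry makes the first asset riskless, and changes neither the spans nor $H_n$. □

The result also has a reading in data compression. Let $m$ experts publish probabilities for the next binary symbol. Suppose that these forecast vectors, together with $\mathbf 1$, span at most $d+1$ dimensions along every path. Identity (8) holds for every sequential probability assignment. Thus, in the worst case over $m$, the minimax pointwise redundancy against mixtures of the experts is $(d-\log^*d+O(1))\log n$ for large $n$. If the forecasts are fixed in advance, Theorem 2(b) bounds it by $(d/2+o(1))\log n$.

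## 5 Conclusion

The number of factors does control the cost of achieving the best portfolio in hindsight, but the exponent depends on when the factors become known. It is $d/2$ if they are known at the outset. It is $d-\log^*d+O(1)$ if they arrive during play and neither the number of assets nor the size of price movements is bounded. We have determined the exponent exactly for $d\le4$. For larger $d$ our bounds differ by at most 9, and the exact value remains open.

## References

Blum, A. and A. Kalai (1999). Universal portfolios with and without transaction costs. *Machine Learning*, **35** 193–205.

Cover, T.M. (1991). Universal portfolios. *Math. Finance*, **1**(1) 1–29.

Cover, T.M. and E. Ordentlich (1996). Universal portfolios with side information. *IEEE Trans. Info. Theory*, **42**(2) 348–363.

Foster, D.J., A. Rakhlin, and K. Sridharan (2017). ZigZag: A new approach to adaptive online learning. arXiv:1704.04010.

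Gofer, E., N. Cesa-Bianchi, C. Gentile, and Y. Mansour (2013). Regret minimization for branching experts. In *Proceedings of the Conference on Learning Theory*.

Hazan, E., A. Agarwal, and S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, **69** 169–192.

Hazan, E., T. Koren, R. Livni, and Y. Mansour (2016). Online learning with low rank experts. In *Proceedings of the Conference on Learning Theory*. arXiv:1603.06352.

Koren, T. and R. Livni (2017). Affine-invariant online optimization and the low-rank experts problem. In *Advances in Neural Information Processing Systems*.

Liu, Z., I. Attias, and D.M. Roy (2024). Sequential probability assignment with contexts: Minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. arXiv:2410.03849.

Nesterov, Yu. and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, Philadelphia.

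Ordentlich, E. and T.M. Cover (1998). The cost of achieving the best portfolio in hindsight. *Math. Oper. Res.*, **23**(4) 960–982.

Shtarkov, Yu.M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, **23**(3) 3–17.

Wu, C., M. Heidari, A. Grama, and W. Szpankowski (2022). Precise regret bounds for log-loss via a truncated Bayesian algorithm. arXiv:2205.03728.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the International Conference on Machine Learning*.
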